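# How Many Paired Samples Does Latent Embedding Alignment Need? Unpaired Stimuli and Transfer under Linear Gaussian Encoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Brain decoding has few fMRI-stimulus pairs and an almost unlimited supply of unpaired stimuli. We determine how many pairs remain necessary when the $d$-dimensional neural embedding is an unknown linear function of the $m$-dimensional stimulus embedding, $m\le d$, plus Gaussian noise of unknown covariance. The paired stimuli form a well-conditioned design, and the stimulus distribution is arbitrary apart from a second-moment bound.

Suppose every stimulus direction has signal-to-noise ratio at least $\lambda\in(0,1]$. Then order $(m/\varepsilon^2+d/\varepsilon)/\lambda$ pairs suffice to convert a new scan into the stimulus plus Gaussian noise of *known* covariance, while inflating the noise covariance by at most $1+\varepsilon$. The conversion is accurate in total variation, with part of the training noise averaged out. Any learner trained on unpaired stimuli with simulated noise therefore nearly keeps its expected risk on real scans, for every bounded loss, although the model has order $d^2$ parameters.

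For $K\le e^d$ subjects of comparable signal strength who share an unknown $r$-dimensional stimulus subspace, order $r(m-r)/K+(r/\varepsilon^2+d/\varepsilon)/\lambda$ pairs per subject suffice. Both counts are optimal up to constants in the worst case over stimulus distributions and bounded losses, for a fixed additive tolerance, small $\varepsilon$, and signal dimension at least of order $(\lambda\varepsilon)^{-2}$.

## 1 Introduction

Brain decoding recovers a stimulus from the neural activity that it evokes. Current pipelines embed the image and the fMRI recording with pretrained networks, and then learn an alignment map between the two embeddings. The bottleneck is the paired sample. One participant supplies a few thousand pairs, while images without a recording cost almost nothing. The field has long tried to exploit this imbalance by combining a fitted encoding model with a large image collection (Kay et al., 2008; Naselaris et al., 2009; Kim et al., 2026).

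Xu, Yan and Li (2026) formulated the problem as *inverse semi-supervised learning*, in which the responses are abundant and the predictors are scarce. They generate pseudo-predictors for the unpaired stimuli, train on the enlarged sample, and fit a residual correction on the real pairs. They also borrow from other subjects by transfer learning. Their bounds improve on a supervised baseline when the residual problem is simpler than the original one. This leaves open the question behind both methods: how many pairs are needed before an unpaired stimulus is as useful as a paired one, and how far can other subjects lower that number?

In this article, we answer the question for linear Gaussian encoding models with a well-conditioned paired design. The benchmark is the Bayes decoder that knows the model and the stimulus distribution, but faces a noise covariance larger by a factor $1+\varepsilon$. Let $K\le e^d$ subjects of comparable signal strength respond to a common unknown $r$-dimensional subspace of the $m$ stimulus features, with signal-to-noise ratio at least $\lambda\le1$ on that subspace. Let the neural dimension be $d\ge m$. With unlimited unpaired stimuli, the number of pairs per subject needed to come within a fixed tolerance of the benchmark, for every stimulus distribution and bounded loss, is of order

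$$
\frac{r(m-r)}{K}+\frac1\lambda\Big(\frac{r}{\varepsilon^2}+\frac d\varepsilon\Big). \tag{1}
$$

The upper bound holds for all $\varepsilon\le1$. The lower bound holds for small $\varepsilon$ and $r\gtrsim(\lambda\varepsilon)^{-2}$. There are no logarithmic factors.

The result has three parts. First, decoding needs far fewer pairs than the encoding model has parameters. The usual guarantee for training on simulated data requires the fitted model to be close to the truth in total variation, which takes order $d^2$ pairs here. Closeness in Wasserstein distance does not protect an unrestricted learner (Odunlami et al., 2026). We instead transform the real test scan so that it follows the simulated law. At fixed $\lambda$ and $\varepsilon$ and full rank, this takes order $d$ pairs. Second, no procedure can do with fewer, even if it knows the stimulus distribution. Finally, (1) identifies what transfer can buy. An unknown subspace creates a cost $r(m-r)$ that the subjects can divide among themselves. The remaining term must be paid by each subject.

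Training requirements that are linear in the dimension are classical for particular criteria. Examples are the output signal-to-noise ratio of a linear filter (Reed et al., 1974) and the capacity of a randomly drawn channel (Hassibi and Hochwald, 2003). Among recent works, Buskulic et al. (2025) learn linear reconstructions for unknown operators, and Adcock and Huang (2025) treat general priors with a known operator. Chong and Feng (2026) show that unpaired responses improve the geometric fidelity of conditional generation. To our knowledge, no earlier result obtains a linear paired sample size for an unknown operator and noise covariance uniformly over priors, losses and learners.

We note that our model and that of Xu, Yan and Li are not nested. They restrict the decoder to a network class. We restrict the encoding model and leave the decoder free.

Section 2 gives the setup. Section 3 treats unpaired stimuli, and Section 4 treats multiple subjects. Section 5 discusses limitations. All proofs are in the Appendix.

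## 2 Alignment Setup

Let $X\in\mathbb R^d$ and $Y\in\mathbb R^m$ be the neural and stimulus embeddings, with $m\le d$. We assume

$$
X=AY+Z,\qquad Z\sim\mathcal N(0,\Sigma)\text{ independent of }Y, \tag{2}
$$

where $A$ and $\Sigma\succ0$ are unknown. The information matrix is $J=A^\top\Sigma^{-1}A$. The law $\pi$ of $Y$ satisfies $\mathbb E\|Y\|^2\le m$ and is otherwise arbitrary, so the alignment map $\mathbb E(Y\mid X)$ can be highly nonlinear.

A decoder takes an action $a$ and incurs a loss $\ell(a,Y)\in[0,1]$. Rescaled cosine distance and top-$k$ error are examples. Its *risk* is the expected loss over the training data, an independent test pair, and any randomization. The benchmark is

$$
R_\varepsilon=\inf_f\ \mathbb E\,\ell\big\{f(AY+\sqrt{1+\varepsilon}\,Z),\,Y\big\}.
$$

Thus $R_0$ is the Bayes risk, and $R_\varepsilon$ is nondecreasing in $\varepsilon$. If the test scan is an average of repeated trials, $R_\varepsilon$ corresponds to discarding a fraction $\varepsilon/(1+\varepsilon)$ of them.

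We observe $n$ independent pairs $(X_i,y_i)$ from (2), and $N$ unpaired responses $Y_1,\dots,Y_N$ drawn independently from $\pi$. The pairs are split into folds of equal size $k$, three in Section 3 and five in Section 4.

**Assumption 1 (Paired design).** The responses $y_i$ are fixed. In each fold $j$, the matrix $G_j=\sum_i y_iy_i^\top$ satisfies $(k/2)I\preceq G_j\preceq2kI$.

The experimenter chooses the paired stimuli, and they need not come from $\pi$. For independent isotropic sub-Gaussian draws, the assumption holds with high probability once $k\gtrsim m$, and one can condition on the draws.

Put $H_j=G_j^{-1}$ and $\nu=k-m$. Let $\widehat A_j$ be the least squares estimate from fold $j$, and let $\widehat\Sigma_j$ be the residual sum of squares matrix divided by $\nu$. These are independent, and

$$
\widehat A_j=A+\Sigma^{1/2}\,\Xi_j\,H_j^{1/2},\qquad \nu\widehat\Sigma_j\sim\mathcal W_d(\nu,\Sigma), \tag{3}
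$$

where $\Xi_j$ has independent standard normal entries and $\mathcal W$ denotes the Wishart law.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\mathrm{TV}$ is the total variation distance. The letters $C$ and $c$ denote sufficiently large and sufficiently small positive absolute constants.

We begin with a baseline. Let $\ell_2(a,y)=\|a-y\|^2/(4m)$ on the ball of radius $\sqrt m$.

**Proposition 1.** *Let $\lambda\le1$ and $\lambda m\ge100$. Let $\Sigma=I$ and $A=\sqrt\lambda\,(I_m,0)^\top$ be known. Suppose $n+N\le e^{\lambda m/20}/20$, where the paired responses are either fixed or drawn from $\pi$. For every procedure, there is a law $\pi$ on $\{\pm1\}^m$ under which its $\ell_2$ risk is at least $R_1+1/40$.*

This is a standard random coding bound. It shows that exponentially many responses can be needed, and a supervised method must pay for a scan of each. We show next that these responses can be unpaired.

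## 3 Semi-supervised Learning with Unpaired Responses

### 3.1 Methodology

Fix $\varepsilon\in(0,1]$ and any supervised learner. The method has three steps.

In the first step, we reduce the scan to $m$ dimensions with the filter $V=\widehat\Sigma_1^{-1}\widehat A_1$. For $j=2,3$, we compute

$$
\widehat B_j=V^\top\widehat A_j,\qquad \widehat\Lambda_j=\widehat B_j^{-1}\,(V^\top\widehat\Sigma_jV)\,\widehat B_j^{-\top}. \tag{4}
$$

In the second step, we set $\Psi=(1+\varepsilon/2)\widehat\Lambda_2$. We train the learner on the simulated pairs $(Y_i+\Psi^{1/2}g_i,\;Y_i)$, $i\le N$, where the $g_i$ are independent standard normal vectors. Call the result $\widehat f$.

In the third step, we convert a new scan $X$. Let

$$
\widetilde Y=\widehat B_3^{-1}V^\top X,\qquad 
\widehat w=\frac{1+\widetilde Y^\top H_3\widetilde Y}{1+\operatorname{tr}(H_3\widehat\Lambda_3)},\qquad 
T=\widetilde Y+(\Psi-\widehat w\widehat\Lambda_3)^{1/2}g, \tag{5}
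$$

where $g$ is a fresh standard normal vector. If $\Psi-\widehat w\widehat\Lambda_3$ is not positive semidefinite, put $T=\widetilde Y$. All inverses exist almost surely when $\nu\ge d$.

> **Algorithm 1: Alignment by conversion.**
>
> **Input:** three folds of pairs, $N$ unpaired responses, a learner, and $\varepsilon$.
>
> **Step 1:** Compute $V$ from fold 1, and the matrices (4) from folds 2 and 3.
>
> **Step 2:** Train $\widehat f$ on the unpaired responses corrupted by $\mathcal N(0,\Psi)$ noise.
>
> **Step 3:** Convert the new scan into $T$ by (5).
>
> **Output:** $\widehat f(T)$.

Three remarks explain the construction. First, $\widetilde Y$ is a sample-split form of the classical multivariate calibration estimator (Brown, 1982). Its error from fold 3 is too large to ignore in total variation. But the decoder never sees fold 3, so that error acts on the decoder as additional Gaussian noise. Step 3 tops up the noise to the covariance used in training. The factor $\widehat w$ estimates one plus the leverage of the unknown stimulus, which governs how much noise is already present.

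Second, the pseudo-predictors contain noise, unlike those of Xu, Yan and Li (2026). Noisy synthetic inputs are also used in back-translation (Edunov et al., 2018). Our correction acts on the input of the decoder and fits no residual function, so its cost does not depend on the complexity of the decoder.

Third, comparing experiments by randomized transformations goes back to Le Cam (1964); see Lou et al. (2024) and Akdemir (2025) for recent uses. The phenomenon closest to ours is sample amplification (Axelrod et al., 2022), where a sample is enlarged through its sufficient statistics without learning its law. Our proof also conditions on sufficient statistics. Here those statistics involve the unknown test stimulus, and the output must follow a known law centered at that stimulus.

### 3.2 Theoretical analysis

We first establish the conversion, then its consequence for risk, and then its optimality.

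**Assumption 2 (Signal strength).** $J\succeq\lambda I_m$ for some $\lambda\in(0,1]$.

No upper bound on $J$ is needed, and $\Sigma$ may be arbitrarily ill-conditioned. Section 4 allows $J$ to be singular.

**Theorem 1 (Conversion to a known channel).** *Suppose Assumptions 1 and 2 hold, $\varepsilon\in(0,1]$, and*

$$
n\ge\frac C\lambda\Big(\frac m{\varepsilon^2}+\frac d\varepsilon\Big). \tag{6}
$$

*There is an event determined by folds 1 and 2, of probability at least $1-Ce^{-cn\lambda\varepsilon^2}$, on which $J^{-1}\preceq\Psi\preceq(1+\varepsilon)J^{-1}$ and, for every $y\in\mathbb R^m$,*

$$
\mathrm{TV}\big\{\mathrm{Law}(T\mid Y=y,\text{ folds 1, 2}),\ \mathcal N(y,\Psi)\big\}\le C\,\frac{m/\lambda+\|y\|^2}{n\varepsilon}+Ce^{-cn\lambda\varepsilon^2}.
$$

An observer who knew $A$ and $\Sigma$ would reduce $X$ to a sufficient statistic with law $\mathcal N(y,J^{-1})$. Theorem 1 reproduces this statistic up to a factor $1+\varepsilon$ in covariance. The law of $T$ averages over the noise in fold 3, and this averaging is what permits a linear sample size.

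Let $e_N(\Psi)$ denote the learner's expected excess over the Bayes risk when it is trained on $N$ pairs $(Y+\Psi^{1/2}g,Y)$ and tested on a fresh pair of the same kind. This is an ordinary supervised excess risk with sample size $N$. The learner is allowed to use $\Psi$.

**Theorem 2 (Generalization bound).** *Suppose the conditions of Theorem 1 hold.*

*(a) (Any learner). For every $\pi$ with $\mathbb E\|Y\|^2\le m$, every loss with values in $[0,1]$, and every learner,*

$$
\mathbb E\,\ell\{\widehat f(T),Y\}\le R_\varepsilon+\underbrace{\sup_{J^{-1}\preceq\Psi\preceq(1+\varepsilon)J^{-1}}e_N(\Psi)}_{\mathcal E_1:\ \text{learning error}}+\underbrace{\frac{Cm}{n\lambda\varepsilon}+Ce^{-cn\lambda\varepsilon^2}}_{\mathcal E_2:\ \text{conversion error}}.
$$

*(b) (An explicit learner). Suppose $\|Y\|\le\sqrt m$ and $\ell=\ell_2$. Let $\widehat f(t)$ be the average of $Y_1,\dots,Y_N$ with weights proportional to $\exp\{-(t-Y_i)^\top\Psi^{-1}(t-Y_i)/2\}$. Then $\mathcal E_1\le(m\|J\|+2)/\log(N+1)$.*

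The two errors separate the roles of the two samples. The term $\mathcal E_1$ contains all the complexity of the stimuli and the learner, and it depends only on the unpaired sample size. The term $\mathcal E_2$ involves neither the stimulus law nor the learner, and under (6) it is at most $C(\varepsilon+e^{-m})$. For $J=\lambda I$ and fixed accuracy, part (b) needs $\log N$ of order $1+\lambda m$, which matches the order of the exponent in Proposition 1. Only order $d/\lambda$ stimuli have to be scanned.

**Theorem 3 (Lower bound).** *Suppose Assumption 1 holds, $\lambda\le1$, $\varepsilon\le c$, $m\ge C/(\lambda\varepsilon)^2$, and*

$$
n\le\frac c\lambda\Big(\frac m{\varepsilon^2}+\frac d\varepsilon\Big).
$$

*Let $\pi=\mathcal N(0,I)$ and $\Sigma=I$ be known. There is a zero-one loss such that every procedure has risk at least $R_\varepsilon+1/2$ for some $A$ with $\lambda I\preceq J\preceq9\lambda I$.*

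The bound covers all procedures, whether or not they use a conversion, and it allows unlimited unpaired data. When $d\ge m/\varepsilon$, the loss indicates that the squared reconstruction error exceeds a threshold. Otherwise, the error is measured on a subspace of dimension $\lceil m/4\rceil$ chosen by the decoder.

The theorem also shows that some noise inflation is unavoidable. Take $\lambda=1$, $m$ large, and $\varepsilon$ of order $m^{-1/2}$. Since $R_0\le R_\varepsilon$, competing with $R_0$ for all losses requires at least order $m^2$ pairs.

## 4 Transfer Learning across Subjects

### 4.1 Methodology

A recording may respond to only part of the stimulus embedding. We now suppose that the relevant subspace is unknown but common to $K$ subjects, in the spirit of the shared response model (Chen et al., 2015). Subject $s$ follows (2) with its own $A_s$, $\Sigma_s$ and $J_s$, and supplies $n$ pairs independently of the others. Subject 1 is the target, and $R_\varepsilon$ refers to this subject. The case $K=1$ means no transfer. The dimension $r$ of the subspace is known, and a subscript $(s,j)$ refers to fold $j$ of subject $s$.

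In the first step, we let $U_0\in\mathbb R^{m\times r}$ contain the leading $r$ orthonormal eigenvectors of $\widehat A_{1,4}^\top\widehat\Sigma_{1,4}^{-1}\widehat A_{1,4}$. We refine this rough estimate by computing

$$
V_s=\widehat\Sigma_{s,4}^{-1}\widehat A_{s,4}U_0,\qquad \widehat D=\sum_{s=1}^KV_s^\top\widehat A_{s,5}. \tag{7}
$$

Let $\widehat U\in\mathbb R^{m\times r}$ be an orthonormal basis of the row space of $\widehat D$.

In the second step, we run Algorithm 1 in dimension $r$ on folds 1–3 of the target. We use $\widehat A_{1,j}\widehat U$, $\widehat\Sigma_{1,j}$ and $\widehat U^\top H_{1,j}\widehat U$ in place of $\widehat A_j$, $\widehat\Sigma_j$ and $H_j$. The learner is trained on $(\widehat U^\top Y_i+\Psi^{1/2}g_i,\;Y_i)$, so it still predicts the whole stimulus.

> **Algorithm 2: Conversion with a shared subspace.**
>
> **Input:** five folds per subject, $N$ unpaired responses, a learner, $r$, and $\varepsilon$.
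>
> **Step 1:** Compute $\widehat U$ from folds 4 and 5 by (7).
>
> **Step 2:** Run Algorithm 1 on the target with the features $\widehat U^\top Y$.
>
> **Output:** $\widehat f(T)$.

Each source contributes a single $r\times m$ matrix. It shares no raw recordings, and its neural coordinates need not correspond to those of the target.

### 4.2 Theoretical analysis

**Assumption 3 (Shared subspace).** There are $U\in\mathbb R^{m\times r}$ with orthonormal columns, $\lambda\in(0,1]$ and $\kappa\ge1$ such that

$$
A_s=A_sUU^\top\ \text{ and }\ U^\top J_sU\succeq\lambda I_r\ \text{ for all }s,\qquad J_1\preceq\frac\kappa K\sum_{s=1}^KJ_s.
$$

In addition, $\mathbb E\,YY^\top\preceq I$.

The constant $\kappa$ limits how much more informative the target is than the average subject. Write $e_N(\widehat U,\Psi)$ for the learner's supervised excess risk on the simulated pairs of Algorithm 2.

**Theorem 4 (Generalization bound with transfer).** *Suppose Assumption 1 holds for each subject, Assumption 3 holds, $\varepsilon\in(0,1]$, and $n\ge C(r/\varepsilon^2+d/\varepsilon)/\lambda$. For every loss with values in $[0,1]$ and every learner,*

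$$
\mathbb E\,\ell\{\widehat f(T),Y\}\le R_\varepsilon+\mathbb E\,e_N(\widehat U,\Psi)+\underbrace{C\sqrt{\frac{\kappa\,r(m-r)}{Kn}}}_{\text{subspace error}}+\frac{Cr}{n\lambda\varepsilon}+Ce^{-cn\lambda\varepsilon^2}+CKe^{-cn\lambda}.
$$

Pooled rates for estimating a shared subspace are familiar from multitask regression (Tripuraneni et al., 2021; Cai et al., 2026). The next theorem shows that decoding itself must pay this cost, and it completes the characterization (1).

For given designs, call $n$ *$(\varepsilon,\delta)$-sufficient* if the following holds. For every $\pi$ with $\mathbb E\,YY^\top\preceq I$ and every loss with values in $[0,1]$, some procedure that knows $\pi$ has risk at most $R_\varepsilon+\delta$ under all parameters satisfying Assumption 3.

**Theorem 5 (Paired sample complexity).** *Suppose Assumption 1 holds for each subject, $1\le r\le m\le d$, and $\lambda\le1$.*

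*(a) (Cost of an unknown subspace). Suppose $Kn\le c\,r(m-r)$, and let $\pi=\mathcal N(0,I)$ be known. There is a zero-one loss such that every procedure has risk at least $R_1+0.3$ for some parameters satisfying Assumption 3 with $\kappa=1$.*

*(b) (Sharp rate). Fix $\delta\in(0,1/4]$ and $\kappa\ge1$, and let $n^*$ be the quantity in (1). If $\varepsilon\le1$, $K\le e^d$ and $n\ge C_{\delta,\kappa}\,n^*$, then $n$ is $(\varepsilon,\delta)$-sufficient. If $\varepsilon\le c$, $r\ge C/(\lambda\varepsilon)^2$ and $n\le c\,n^*$, then it is not.*

For example, let $d\asymp m$ be large, let $r=m/2$, and fix $\lambda$ and a small $\varepsilon$. A single subject needs order $m^2$ pairs, even with unlimited unpaired stimuli. With order $m$ subjects, each needs only order $m$ pairs, and further subjects do not improve this order.

## 5 Discussions

Under linear Gaussian encoding, the three sources of data pay for different things. Unpaired stimuli pay for the complexity of the stimulus law and of the decoder. Pooled subjects pay for the subspace that the brain represents. The target's own pairs pay for a calibration whose cost is linear in the dimension.

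The results have limitations. The conversion uses linearity and Gaussian noise, and it needs a lower bound on the nonzero eigenvalues of $J$. The guarantees concern expected risk, and do not assert closeness in total variation conditionally on all the training data. The lower bounds are worst-case over losses, so the dependence on $\varepsilon$ may be better for mean squared error alone. We have not optimized the constants or evaluated the method on fMRI data.

## Appendix

### A.1 Standard facts

**(F1)** (Anderson, 1955.) If $g$ is centered Gaussian, $u$ is independent of $g$, and $D$ is a symmetric convex set, then $\mathbb P(g+u\in D)\le\mathbb P(g\in D)$.

**(F2)** (Davidson and Szarek, 2001.) Let $W$ be a $p\times q$ matrix with independent $\mathcal N(0,\sigma^2)$ entries. Each of the bounds $\|W\|\le\sigma(\sqrt p+\sqrt q+\sqrt{2t})$ and, for $p\ge q$, $\sigma_{\min}(W)\ge\sigma(\sqrt p-\sqrt q-\sqrt{2t})$ holds with probability at least $1-e^{-t}$. By (F1), the first bound extends to centered Gaussian matrices whose vectorization has covariance at most $\sigma^2I$. Also, if $S\sim\mathcal W_p(\nu,I)$ and $p+t\le\nu$, then $\|S/\nu-I\|\le C\sqrt{(p+t)/\nu}$ with probability at least $1-2e^{-t}$.

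**(F3)** (Devroye et al., 2018, and Pinsker's inequality.) For $\Theta,\Theta'\succ0$,

$$
\mathrm{TV}\{\mathcal N(\mu',\Theta'),\mathcal N(\mu,\Theta)\}\le\tfrac12\|\Theta^{-1/2}(\mu'-\mu)\|+\tfrac32\|\Theta^{-1/2}(\Theta'-\Theta)\Theta^{-1/2}\|_F.
$$

**(F4)** (Diaconis and Freedman, 1987.) For $m\le p-4$, the first $m$ coordinates of a uniform point on the sphere of radius $\sqrt p$ in $\mathbb R^p$ are within $2(m+3)/(p-m-3)$ of $\mathcal N(0,I_m)$ in total variation.

### A.2 Proof of Theorem 1

The main step is a lemma for the normalized square model. Its proof compares $T$ with an infeasible version that includes the test pair in the fit.

**Lemma 1.** *Let $\varepsilon\in(0,1]$, $0\preceq H\preceq\rho I_m$, $\nu\ge1/\rho$ and $m\rho\le c\varepsilon^2$. Let $\widehat B=I+\Xi H^{1/2}$, $S\sim\mathcal W_m(\nu,I)$ and $Z\sim\mathcal N(0,I)$ be independent, where $\Xi$ has independent standard normal entries. Fix $y$ and $\Psi\succeq(1+0.4\varepsilon)I$. Put*

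$$
\widetilde Y=\widehat B^{-1}(y+Z),\qquad\widehat\Lambda=\widehat B^{-1}(S/\nu)\widehat B^{-\top},\qquad h=y^\top Hy,
$$

*and define $\widehat w$ and $T$ as in (5), with $H$ and $\widehat\Lambda$. Then*

$$
\mathrm{TV}\{\mathrm{Law}(T),\mathcal N(y,\Psi)\}\le C(m\rho+h)/\varepsilon+Ce^{-c\varepsilon^2/\rho}.
$$

*Proof.* Put $\eta=\varepsilon/100$, $w=1+h$ and $\alpha=m\rho+h$. We may assume $h\le\eta$, since otherwise the bound is trivial. Then $\alpha\le1$.

*Step 1: include the test pair.* Define

$$
e=y+Z-\widehat By,\qquad v=Hy/w,\qquad\zeta=e/\sqrt w,\qquad B_+=\widehat B+ev^\top,\qquad S_+=S+\zeta\zeta^\top.
$$

Let $b_j\sim\mathcal N(0,H)$ be row $j$ of $\widehat B-I$. Then $e_j=Z_j-b_j^\top y$ has variance $w$, and

$$
\operatorname{Cov}(b_j+e_jv,\;e_j)=-Hy+wv=0.
$$

Hence $B_+$, $\zeta$ and $S$ are mutually independent, with $\zeta\sim\mathcal N(0,I)$ and $S_+\sim\mathcal W_m(\nu+1,I)$. The rows of $B_+-I$ are independent centered Gaussians with covariance $H-Hyy^\top H/w\preceq\rho I$.

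Write $\bar S=S/\nu$, $\bar S_+=S_+/(\nu+1)$ and $\Lambda_+=B_+^{-1}\bar S_+B_+^{-\top}$. Define the events

$$
E=\{\|\widehat B-I\|\le\eta,\ \|\bar S-I\|\le\eta\},\qquad E_+=\{\|B_+-I\|\le\eta,\ \|\bar S_+-I\|\le\eta\}.
$$

By (F2), each fails with probability at most $Ce^{-c\varepsilon^2/\rho}$. On $E_+$ we have $w\Lambda_+\preceq(1+6\eta)I$, so

$$
\Theta_+:=\Psi-w\Lambda_+\succeq(\varepsilon/3)I.
$$

Let $\xi=B_+^{-1}e$. Set $T_+=y+\xi+\Theta_+^{1/2}g$ on $E_+$, and $T_+=y$ otherwise.

*Step 2: the law of $T_+$.* Realize $S_+$ as the Gram matrix of a $(\nu+1)\times m$ standard Gaussian matrix whose last row is $\zeta^\top$. The orthonormal factor in its polar decomposition is uniformly distributed and independent of $S_+$. Hence $\zeta=\bar S_+^{1/2}u$, where $u$ is independent of $(B_+,S_+)$ and has the law in (F4) with $p=\nu+1$.

Replacing $u$ by a standard normal vector costs at most $Cm/\nu\le C\alpha$ in total variation. After this replacement, $\xi\sim\mathcal N(0,w\Lambda_+)$ given $(B_+,S_+)$. On $E_+$, the conditional law of $T_+$ is then exactly $\mathcal N(y,\Psi)$. Therefore

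$$
\mathrm{TV}\{\mathrm{Law}(T_+),\mathcal N(y,\Psi)\}\le C\alpha+\mathbb P(E_+^c). \tag{8}
$$

*Step 3: compare $T$ with $T_+$.* Put $\Delta=(\widehat B^{-1}-B_+^{-1})e$ and $\Theta=\Psi-\widehat w\widehat\Lambda$. Then $\widetilde Y=y+\xi+\Delta$. Condition on $(\widehat B,S,Z)$. On $E\cap E_+$, the distance between the conditional laws of $T$ and $T_+$ is at most

$$
C\big(\|\Delta\|+\|\Theta-\Theta_+\|_F\big)/\varepsilon. \tag{9}
$$

Indeed, if $\|\Theta-\Theta_+\|_F\le\varepsilon/6$, then $\Theta\succ0$ and (F3) applies. Otherwise (9) exceeds one.

Let $\bar{\mathbb E}$ denote expectation restricted to $E\cap E_+$. On this event, $\widehat B^{-1}$, $B_+^{-1}$, $\bar S$, $\bar S_+$, $\widehat\Lambda$ and $M=B_+^{-1}B_+^{-\top}$ have norm at most 2. To bound Gaussian and Wishart moments below, we enlarge the event to $\{\|B_+-I\|\le\eta\}$ and condition on $B_+$. Under this conditioning, $\xi\sim\mathcal N(0,wM)$ and $S_+$ remains Wishart. We also use

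$$
\|v\|\le\|Hy\|\le\sqrt{\rho h}\le\alpha/\sqrt m,\qquad\|H\|_F\le\sqrt m\,\rho\le\alpha/\sqrt m.
$$

The resolvent identity gives $\widehat B^{-1}-B_+^{-1}=\widehat B^{-1}ev^\top B_+^{-1}$. Thus $\|\widehat B^{-1}-B_+^{-1}\|_F\le4\|e\|\|v\|$ and $\|\Delta\|\le2\|e\|\,|v^\top\xi|$. Also $\bar S-\bar S_+=(\bar S-\zeta\zeta^\top)/(\nu+1)$. By the Cauchy–Schwarz inequality,

$$
\bar{\mathbb E}\|\Delta\|^2\le Cm\|v\|^2\le C\alpha^2,\qquad\bar{\mathbb E}\|\widehat\Lambda-\Lambda_+\|_F\le C(\sqrt m\|v\|+m/\nu)\le C\alpha. \tag{10}
$$

*Step 4: the leverage estimate.* By the definition of $\widehat w$,

$$
\begin{aligned}
\{1+\operatorname{tr}(H\widehat\Lambda)\}(\widehat w-w)={}&2y^\top H(\xi+\Delta)+\{\xi^\top H\xi-w\operatorname{tr}(HM)\}+\Delta^\top H(2\xi+\Delta)\\
&-w\operatorname{tr}\{B_+^{-\top}HB_+^{-1}(\bar S_+-I)\}-w\operatorname{tr}\{H(\widehat\Lambda-\Lambda_+)\}.
\end{aligned}
$$

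We bound the restricted expectations of the absolute values of these five terms in turn.

1. The first is at most $C\|Hy\|$, by the law of $\xi$ and (10).
2. The second is a centered Gaussian quadratic form, and contributes at most $C\|H\|_F$.
3. The third contributes at most $C\rho\alpha\sqrt m$, by (10).
4. The fourth has conditional mean zero and conditional variance $2w^2\|B_+^{-\top}HB_+^{-1}\|_F^2/(\nu+1)$, so it contributes at most $C\|H\|_F$.
5. The fifth contributes at most $C\alpha\|H\|_F$, by (10).

Each bound is at most $C\alpha/\sqrt m$. Since $\operatorname{tr}(H\widehat\Lambda)\ge0$, we get $\bar{\mathbb E}|\widehat w-w|\le C\alpha/\sqrt m$. Hence

$$
\bar{\mathbb E}\|\Theta-\Theta_+\|_F\le2\sqrt m\;\bar{\mathbb E}|\widehat w-w|+w\,\bar{\mathbb E}\|\widehat\Lambda-\Lambda_+\|_F\le C\alpha.
$$

Average (9), add $\mathbb P(E^c)+\mathbb P(E_+^c)$, and combine with (8). ∎

*Proof of Theorem 1.* We use only (3), (6), Assumption 2, $H_j\preceq(2/k)I$ and $\nu\ge k/2$. The algorithm is unchanged when every scan is multiplied by $\Sigma^{-1/2}$, so assume $\Sigma=I$. Put $\eta=\varepsilon/100$ and $t=c_1k\lambda\varepsilon^2$, where $c_1$ is a small absolute constant.

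By (F2), with probability at least $1-3e^{-t}$, every $u$ satisfies

$$
\|Vu-Au\|\le\|\widehat\Sigma_1^{-1}-I\|\,\|Au\|+\|\widehat\Sigma_1^{-1}\|\,\|\widehat A_1-A\|\,\|u\|\le\beta\|Au\|, \tag{11}
$$

where $\beta^2=C(d+t)/(k\lambda)\le\eta/2$. In particular, $V$ has full column rank. Let $P$ project onto its column space. Then $\|(I-P)Au\|\le\beta\|Au\|$, so $(1-\beta^2)J\preceq A^\top PA\preceq J$. Thus $B=V^\top A$ is invertible, and

$$
\Lambda:=B^{-1}V^\top VB^{-\top}=(A^\top PA)^{-1}\quad\text{satisfies}\quad J^{-1}\preceq\Lambda\preceq(1+\eta)J^{-1}.
$$

Condition on such a fold 1. Put $L=\Lambda^{-1/2}B^{-1}V^\top$, so that $LL^\top=I$ and $LA=\Lambda^{-1/2}$. For $j=2,3$, define

$$
y'=\Lambda^{-1/2}y,\qquad H_j'=\Lambda^{1/2}H_j\Lambda^{1/2},\qquad\widehat B_j'=L\widehat A_j\Lambda^{1/2},\qquad S_j'=\nu L\widehat\Sigma_jL^\top.
$$

The rows of $\widehat B_j'-I$ are independent $\mathcal N(0,H_j')$, and $H_j'\preceq\rho I$ with $\rho=4/(k\lambda)$. Moreover, $S_j'\sim\mathcal W_m(\nu,I)$ and $LX\sim\mathcal N(y',I)$. All these variables are independent. Substitution gives

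$$
\widehat B_j'^{-1}(S_j'/\nu)\widehat B_j'^{-\top}=\Lambda^{-1/2}\widehat\Lambda_j\Lambda^{-1/2},\qquad\widehat B_3'^{-1}LX=\Lambda^{-1/2}\widetilde Y.
$$

The quantities $\widehat w$ and $h=y^\top H_3y\le2\|y\|^2/k$ are the same in both coordinate systems.

By (F2) and (6), with probability at least $1-3e^{-t}$, both $\|\widehat B_2'-I\|$ and $\|S_2'/\nu-I\|$ are at most $\eta/4$. Then $(1-\eta)\Lambda\preceq\widehat\Lambda_2\preceq(1+\eta)\Lambda$, and so

$$
J^{-1}\preceq(1+0.4\varepsilon)\Lambda\preceq\Psi\preceq(1+\varepsilon/2)(1+\eta)^2J^{-1}\preceq(1+\varepsilon)J^{-1}.
$$

Condition also on such a fold 2. We have $\nu\ge1/\rho$ and $m\rho\le c\varepsilon^2$. Lemma 1, applied to $\Lambda^{-1/2}T$ with target covariance $\Lambda^{-1/2}\Psi\Lambda^{-1/2}$, completes the proof. ∎

### A.3 Proofs of Theorem 2 and Proposition 1

*Proof of Theorem 2(a).* The rule $\widehat f$ does not use fold 3 or the test pair. On the event of Theorem 1, we may therefore replace $T$ by $Y+\Psi^{1/2}g$ in the risk. The cost of this replacement and of the complementary event is at most $\mathcal E_2$, because $\mathbb E\|Y\|^2\le m$.

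The resulting risk is the Bayes risk for $Y+\Psi^{1/2}g$, plus $e_N(\Psi)$. Adding independent noise turns this observation into $Y+\mathcal N\{0,(1+\varepsilon)J^{-1}\}$. That is the law of the generalized least squares statistic, which is sufficient for $Y$ in the model defining $R_\varepsilon$. So the Bayes risk is at most $R_\varepsilon$. ∎

*Proof of Theorem 2(b).* Insert the test response $Y$ at a uniform position in the list $Y_1,\dots,Y_N$, and let $t=Y+\Psi^{1/2}g$. Given $t$ and the enlarged list, the posterior probabilities of the positions are the normalized Gaussian weights. Let $\omega$ be the weight of the true position. The posterior mean is $f_+=(1-\omega)\widehat f(t)+\omega Y$. Its risk is at most the Bayes risk given $t$ alone.

Since $Y-f_+=(1-\omega)\{Y-\widehat f(t)\}$, the losses of $\widehat f(t)$ and $f_+$ differ by at most $2\omega$. Now $\mathbb E\,\omega$ is the probability that a posterior draw finds the true position. Given the list, the mutual information between the position and $t$ is at most $I(Y;t)\le\frac12\mathbb E\,Y^\top\Psi^{-1}Y\le m\|J\|/2$. Fano's inequality gives $\mathbb E\,\omega\le(m\|J\|/2+\log2)/\log(N+1)$. ∎

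*Proof of Proposition 1.* Let $\pi$ be uniform on a list of $M=\lfloor e^{\lambda m/20}\rfloor$ independent uniform points of $\{\pm1\}^m$. At noise variance 2, nearest-neighbor decoding confuses two points at Hamming distance $j$ with probability at most $e^{-\lambda j/4}$. Averaging over the list,

$$
\mathbb E\,R_1\le M\{(1+e^{-\lambda/4})/2\}^m\le Me^{-\lambda m/10}\le e^{-5}<0.007.
$$

Since $n+N\le M/10$, the test index is absent from the training data with probability at least $0.9$. In that case $Y$ is uniform on the cube and independent of those data. Each coordinate then satisfies $a_jY_j\le0$ with probability at least $\Phi(-1)>0.158$, where $\Phi$ is the standard normal distribution function. The average risk is thus at least $0.9\times0.158/4>0.035$. Some list attains the claimed gap. ∎

### A.4 Proof of Theorem 3

We use the following conjugate calculation. Suppose $B$ has independent $\mathcal N(0,\tau^2)$ entries, and we observe $Bx_i+\mathcal N(0,I)$ at fixed points with $G=\sum_ix_ix_i^\top\preceq\bar gI$. Given the data, the rows of $B$ are independent Gaussians with covariance $\Gamma=(\tau^{-2}I+G)^{-1}\preceq\tau^2I$. Let $\bar B$ be the posterior mean. A new observation at $x$ has predictive law

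$$
\mathcal N\{\bar Bx,\ (1+x^\top\Gamma x)I\}. \tag{12}
$$

Marginally, the rows of $\bar B$ are independent centered Gaussians with covariance

$$
\tau^2I-\Gamma\preceq\tau^4G\preceq\bar g\,\tau^4I. \tag{13}
$$

*The prior.* Let $A=A_0+B$ with $A_0=2\sqrt\lambda\,(I_m,0)^\top$. The first $p$ rows of $B$ have independent $\mathcal N(0,\tau^2)$ entries, where $\tau^2=\theta\lambda/p$. The other rows are zero. Choose

$$
(p,\theta,q)=\begin{cases}(m,\ 400\varepsilon^2,\ \lceil m/4\rceil)&\text{if }d<m/\varepsilon\quad\text{(Case 1)},\\(d,\ 900\varepsilon,\ m)&\text{if }d\ge m/\varepsilon\quad\text{(Case 2)}.\end{cases}
$$

We may take $\bar g=2n$. The hypothesis on $n$ gives $2n\tau^2\le1/900$ in both cases. By (13), the rows of $\bar B$ have covariance at most $(\tau/30)^2I$.

Put $\bar A=A_0+\bar B$. We claim that, with probability at least $0.99$, the following all hold:

- (i) $\lambda I\preceq J\preceq9\lambda I$;
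- (ii) $\bar A^\top\bar A\preceq\lambda(4+21\varepsilon)I$;
- (iii) at least $q$ eigenvalues of $J/(1+\varepsilon)$ are at least $\lambda(4+30\varepsilon)$.

We apply (F2) with $t=m/2$, noting that $m$ exceeds a large absolute constant. We get $\|B\|\le3\sqrt{\theta\lambda}\le\sqrt\lambda$, which proves (i). Let $B_1$ and $\bar B_1$ denote the top $m\times m$ blocks of $B$ and $\bar B$.

In Case 1, $\|\bar B\|\le2\varepsilon\sqrt\lambda$, which gives (ii). By Wigner's theorem, the empirical spectral law of $(B_1+B_1^\top)/(2\sqrt{\theta\lambda})$ converges in probability to the semicircle law on $[-\sqrt2,\sqrt2]$. That law has mass greater than $0.27$ above $1/2$. So, with probability tending to one as $m\to\infty$, there is a subspace of dimension $q$ whose unit vectors satisfy $u^\top B_1u\ge10\varepsilon\sqrt\lambda$. For these vectors, $\|Au\|\ge\sqrt\lambda(2+10\varepsilon)$. Since $(2+10\varepsilon)^2/(1+\varepsilon)\ge4+30\varepsilon$, the min-max principle gives (iii).

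In Case 2, we have $m/d\le\varepsilon$, and (F2) gives

$$
\|B_1\|\le90\varepsilon\sqrt\lambda,\qquad B^\top B\succeq450\varepsilon\lambda I,\qquad\|\bar B_1\|\le3\varepsilon\sqrt\lambda,\qquad\|\bar B\|^2\le9\varepsilon\lambda.
$$

The identity $J=4\lambda I+2\sqrt\lambda(B_1+B_1^\top)+B^\top B$ yields $J\succeq\lambda(4+90\varepsilon)I$, and hence (iii). The same identity for $\bar A$ yields (ii).

*The loss.* Define

$$
v_1=\{1+\lambda(4+21\varepsilon)\}^{-1},\qquad v_0=\{1+\lambda(4+30\varepsilon)\}^{-1},\qquad b=q(v_0+v_1)/2.
$$

An action is a pair $(P,a)$, where $P$ is an orthogonal projection of rank $q$ and $a\in\mathbb R^m$. The loss is $\mathbf 1\{\|P(Y-a)\|^2>b\}$. We have $v_1/v_0\ge1+\lambda\varepsilon$, so Chebyshev's inequality gives

$$
\mathbb P(v_0\chi_q^2>b)+\mathbb P(v_1\chi_q^2\le b)\le C/(q\lambda^2\varepsilon^2)\le0.01. \tag{14}
$$

*The benchmark.* With $A$ known and the noise inflated, the posterior covariance of $Y$ is $\{I+J/(1+\varepsilon)\}^{-1}$. Take $a$ to be the posterior mean, and let $P$ project onto the $q$ directions of least posterior variance. By (iii) and (14), the prior average of $R_\varepsilon$ is at most $0.02$.

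*An arbitrary procedure.* By (12), given the data and $Y$, the test scan is Gaussian with mean $\bar AY$. Its coordinates are independent, with variance $1+Y^\top\Gamma Y$ for the first $p$ and variance 1 for the rest. Replace $Y^\top\Gamma Y$ by $\operatorname{tr}\Gamma$. By (F3), this changes the joint law of the data, $X$ and $Y$ by at most

$$
\tfrac32\sqrt p\;\mathbb E|Y^\top\Gamma Y-\operatorname{tr}\Gamma|\le\tfrac32\sqrt{2pm}\,\tau^2\le3\theta\le0.01.
$$

In the modified experiment, the posterior of $Y$ is Gaussian with covariance at least $(I+\bar A^\top\bar A)^{-1}$. On (ii), which is determined by the data, this is at least $v_1I$. By (F1), every action then has zero loss with posterior probability at most $\mathbb P(v_1\chi_q^2\le b)$. The prior average of the risk in the original experiment is therefore at least $0.97$.

The average gap to $R_\varepsilon$ is at least $0.95$, and matrices violating (i) contribute at most $0.01$. So some $A$ satisfying (i) has gap at least $1/2$. ∎

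### A.5 Proof of Theorem 4

The algorithm is invariant under whitening each subject's scans, so assume $\Sigma_s=I$. Let $\beta$ be a small absolute constant. By (F2) and $m\le d$, outside an event of probability $CKe^{-ck\lambda}$, all subjects satisfy

$$
\|\widehat\Sigma_{s,4}^{-1}-I\|\le\beta,\qquad\|\widehat A_{s,4}-A_s\|\le\beta\sqrt\lambda.
$$

Condition on fourth folds with this property.

*The rough estimate.* The matrix $M_0=\widehat\Sigma_{1,4}^{-1/2}A_1$ has the row space of $U^\top$, and $\sigma_r(M_0)\ge\sqrt\lambda/2$. It differs from $\widehat M_0=\widehat\Sigma_{1,4}^{-1/2}\widehat A_{1,4}$ by at most $2\beta\sqrt\lambda$ in norm. For a unit vector $x$ orthogonal to the columns of $U_0$,

$$
\tfrac12\sqrt\lambda\,\|U^\top x\|\le\|M_0x\|\le\sigma_{r+1}(\widehat M_0)+2\beta\sqrt\lambda\le4\beta\sqrt\lambda.
$$

Thus $\|U^\top(I-U_0U_0^\top)\|\le1/2$, and $\sigma_{\min}(U^\top U_0)^2\ge3/4$. Arguing as in (11), we obtain $\|V_su-A_sU_0u\|\le\frac12\|A_sU_0u\|$ for all $s$ and $u$.

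*Pooling.* Stack the $A_s$ vertically into $\mathbf A$, and the $V_s$ into $\mathbf V$. The last inequality also holds for the stacked matrices. Put $Q=\mathbf V(\mathbf V^\top\mathbf V)^{-1/2}$. Since $\mathbf AU_0$ and $\mathbf A$ have the same column space, $\|(I-QQ^\top)\mathbf Ax\|\le\frac12\|\mathbf Ax\|$ for every $x$. Hence the $r\times r$ matrix $M=Q^\top\mathbf AU$ satisfies

$$
M^\top M\succeq\tfrac34\,U^\top\Big(\sum_sJ_s\Big)U,\qquad\text{so}\qquad\|M^{-1}\|^2\le\frac4{3\lambda},\qquad\|A_1UM^{-1}\|^2\le\frac{4\kappa}{3K}. \tag{15}
$$

We can write $(\mathbf V^\top\mathbf V)^{-1/2}\widehat D=MU^\top+W$. By (3), $W$ is centered Gaussian. If $Q_s$ is the block of $Q$ for subject $s$, then for any $r\times m$ matrix $F_0$,

$$
\operatorname{Var}\{\operatorname{tr}(F_0^\top W)\}=\sum_s\|Q_sF_0H_{s,5}^{1/2}\|_F^2\le(2/k)\|F_0\|_F^2.
$$

By (F2), $\|M^{-1}\|\|W\|\le1/4$ outside an event of probability $e^{-ck\lambda}$. We work on the event where this bound holds.

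Complete $U$ to an orthogonal matrix $(U,U_\perp)$, and put

$$
F=(M+WU)^{-1}WU_\perp=M^{-1}(I+WUM^{-1})^{-1}WU_\perp.
$$

Then $\|F\|\le1/3$, and $\widehat D$ has the row space of $U^\top+FU_\perp^\top$. With $\widehat P=\widehat U\widehat U^\top$, it follows that

$$
U^\top(I-\widehat P)=-FU_\perp^\top(I-\widehat P).
$$

This identity has two consequences. First, $\sigma_{\min}(U^\top\widehat U)^2\ge8/9$, so $\widehat U^\top J_1\widehat U\succeq(\lambda/2)I$. Second, by (15),

$$
\|A_1(I-\widehat P)\|_F\le\|A_1UF\|_F\le C\sqrt{\kappa/K}\,\|WU_\perp\|_F,\qquad\mathbb E\|WU_\perp\|_F^2\le2r(m-r)/k. \tag{16}
$$

*Conversion.* Condition on $\widehat U$, which is independent of folds 1–3. The summaries used in Step 2 of Algorithm 2 satisfy (3) in dimension $r$, with coefficient matrix $A_1\widehat U$. Also $\widehat U^\top H_{1,j}\widehat U\preceq(2/k)I$ and $\nu=k-m\ge k/2$. Therefore Theorem 1 applies, with $\lambda/2$ in place of $\lambda$, to the test scan $A_1\widehat PY+Z$. Here $\mathbb E\|\widehat U^\top Y\|^2\le r$.

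The proof of Theorem 2(a) now bounds the risk on this scan by the Bayes risk for $A_1\widehat PY+\sqrt{1+\varepsilon}\,Z$, plus the learning and conversion errors in dimension $r$. We replace $A_1\widehat PY$ by $A_1Y$ once in the test scan and once in the Bayes risk. By (F3) and $\mathbb E\,YY^\top\preceq I$, each replacement costs at most $\frac12\|A_1(I-\widehat P)\|_F$. Average using (16), and add the probabilities of the excluded events. ∎

### A.6 Proof of Theorem 5

*Part (a).* Write $Y=(Y',Y'')\in\mathbb R^r\times\mathbb R^{m-r}$. For $a\in\mathbb R^{m-r}$, let the loss be $\mathbf 1\{a^\top Y''\le0\}$. Give every subject $\Sigma_s=I$ and the same matrix $A_s$, whose first $r$ rows are $(\sqrt\lambda I_r,\,B)$ and whose other rows vanish. Assumption 3 holds with $\kappa=1$ for every $B$. Let $B$ have independent $\mathcal N(0,\tau^2)$ entries, where $\tau^2=L_0/\{r(m-r)\}$.

A decoder that knows $B$ can apply $B^\top$ to the first $r$ coordinates of the scan. At noise variance 2, its error probability given $(B,Y'')$ is at most $\Phi(-\|BY''\|/\sqrt3)$. The variable $\|BY''\|^2$ has the law of

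$$
L_0\cdot\frac{\chi_r^2}{r}\cdot\frac{\chi_{m-r}^2}{m-r},
$$

with independent factors. Since $\sup_j\mathbb P(\chi_j^2/j\le x)\to0$ as $x\to0$, an absolute constant $L_0$ makes the prior average of $R_1$ at most $0.1$.

For an arbitrary procedure, subtract the known contribution of the first $r$ features from the training scans, and apply (12) and (13) with $\bar g=2Kn$. Given the data and $Y$, the first $r$ coordinates of the test scan have law

$$
\mathcal N\{\sqrt\lambda Y'+\bar BY'',\ (1+Y''^\top\Gamma Y'')I\}.
$$

If the term $\bar BY''$ is deleted, the joint law is invariant under $Y''\mapsto-Y''$, and every procedure has risk at least $1/2$. By (F3) and (13), the deletion costs at most

$$
\tfrac12\big(\mathbb E\|\bar B\|_F^2\big)^{1/2}\le\tfrac12\Big\{\frac{2KnL_0^2}{r(m-r)}\Big\}^{1/2}\le0.1.
$$

The average risk is at least $0.4$, so some $B$ has gap at least $0.3$.

*Part (b).* For sufficiency, apply Theorem 4 with a learner that uses the known $\pi$ to output a rule within $\delta/2$ of the simulated Bayes risk. If $n\ge C_{\delta,\kappa}n^*$ and $K\le e^d$, the remaining error terms sum to at most $\delta/2$.

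For necessity, suppose $n\le cn^*$. If the first term of (1) is the larger one, part (a) applies, since $R_\varepsilon\le R_1$. Otherwise, take $U$ to consist of the first $r$ coordinate vectors. Give the target the family of Theorem 3 in dimension $r$. Give each source $\Sigma_s=I$ and a fixed matrix with $J_s=9\lambda UU^\top$. Since $J_1\preceq9\lambda UU^\top$, Assumption 3 holds with $\kappa=1$. The source data have a known law and can be simulated, so they do not help. Theorem 3 then gives a gap of at least $1/2>\delta$. ∎
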